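\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}
\spnewtheorem{prop}{Proposition}{\bfseries}{\itshape}
\spnewtheorem{pclaim}{Claim}{\bfseries}{\itshape}
\newcommand{\proofstep}[1]{\par\smallskip\noindent\textbf{#1}\enspace}
\newcommand{\Ebat}{E_h^{\mathrm{batch}}}

\title{Repledged: The Capital Cost of Composability in Protected DeFi Lending}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Capital Cost of Composability}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
When lending receipts serve as collateral, one failed asset can reach accounts that never listed it. Chitra, Schneider, and Thogiti showed that protecting a facility with $N$ borrowing types and $\Theta(N)$ accounts takes $\Theta(\sqrt N)$ extra capital without receipt reuse and $\Theta(N)$ with unlimited reuse. Both results allocate all loans in one batch. We find the cost when receipts can be reused for $h$ rounds, and when loans are drawn and repaid over time. We keep their model: unit request caps, peak demand a fixed fraction of $N$, spare account capacity, a common junior pool, and one failed source that drains every account it reaches.

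For fixed $h$ and $\Theta(N)$ accounts, batch service costs $N^{(h+1)/(h+2)}$ up to logarithmic factors. With enough accounts the exponent falls to $h/(h+1)$. Revolving service has a sharp threshold. If the facility may refinance a fixed $\rho<1$ dollars of old loans per dollar lent, the cost is $\Theta((N\log N)^{(2h+1)/(2h+2)})$, however many accounts it has. For every fixed $\rho>1$, an online policy attains the batch exponent. The bounds match up to constants, with one exception: for batch service and $\rho>1$, a gap of at most one logarithmic factor remains when $h\ge1$ and the peak-demand fraction is at least one half.
\end{abstract}

\section{Introduction}
A vault that refuses an asset can still lose money when that asset fails. The holder draws on a second vault that accepts it, obtains a receipt, and pledges the receipt to the first. Each repetition carries the failure further. A curator who promises to make lenders whole must fund every loss that can occur before the process is stopped.

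Chitra, Schneider, and Thogiti~\cite{CST} price this promise. Narrow borrowing permissions leave working capital idle, and wide permissions call for more junior capital. With $N$ borrowing types and $\Theta(N)$ accounts, their best compromise costs $\Theta(\sqrt N)$ beyond the loans themselves. They point out two limits of that result. First, a bound on the number of receipt rounds does not by itself control the loss. One round exposes all of their projective-plane design, and unlimited rounds make every design cost $\Omega(N)$. Second, their construction sees all requests before it lends, whereas a live facility lends and is repaid continuously.

We remove both limits and find that they interact. Suppose the facility keeps a fraction of order $1/R$ of its capital idle. Under batch service, each round of reuse multiplies the least possible loss by $R$, up to a logarithm. Under revolving service with loans that cannot be moved, the factor is $R^2$, again up to logarithms. With $\Theta(N)$ accounts the two services therefore have the same cost exponent when there is no reuse, and a single round separates them polynomially. Table~\ref{tab:costs} lists the first cases.

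\begin{table}[t]
\centering\small
\setlength{\tabcolsep}{7pt}
\caption{Order of the optimal extra capital after $h$ rounds of reuse, from Theorem~\ref{thm:main}, when the peak-demand fraction is below one half. There are $M$ accounts, and $\rho$ is the permitted refinancing per dollar lent. The first row and the last column hold at every fixed fraction in $(0,1)$.}
\label{tab:costs}
\begin{tabular}{@{}cccc@{}}
\toprule
 & \multicolumn{2}{c}{Batch, or revolving with $\rho>1$} & Revolving with $\rho<1$\\
$h$ & $M=\Theta(N)$ & $M\ge N^2$ & either account count\\
\midrule
0 & $N^{1/2}$ & $\log N$ & $(N\log N)^{1/2}$\\
1 & $N^{2/3}(\log N)^{1/3}$ & $N^{1/2}\log N$ & $(N\log N)^{3/4}$\\
2 & $N^{3/4}(\log N)^{1/2}$ & $N^{2/3}\log N$ & $(N\log N)^{5/6}$\\
\bottomrule
\end{tabular}
\end{table}

The facility can close the gap by \emph{refinancing}, which moves an outstanding loan to another permitted account. The critical rate is exactly one. A budget of 99 cents per dollar lent gives the same order of cost as no refinancing. A budget of \$1.01 recovers the batch exponent, against adaptive borrowers and over an unlimited horizon.

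The lower bounds hold for all permission graphs and for unequal balances. They track how many balls of a given radius are needed to cover a constant share of the facility. The designs that attain the batch exponent give very different degrees to their two sides; for $h\ge1$, designs sized by the spectral certificate of~\cite{CST} cost polynomially more. Our graphs come from a random construction.

Every result assumes full-account rights, so no cumulative cap limits what a failed source draws. Section~\ref{sec:model} states the model. Section~\ref{sec:frontier} derives the batch frontier, Section~\ref{sec:revolving} proves the refinancing threshold, and Section~\ref{sec:price} converts both into costs.

\section{Security setting and lending model}
\label{sec:model}
We use the facility of~\cite{CST}. One borrowing type fails, each account's principal can be lost once, and nothing is recovered. One junior pool, funded in advance, may pay any account. Permissions and accounting are enforced correctly.

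\subsection{Accounts and permissions}
There are $N$ borrowing types and $M$ accounts. A \emph{design} is a bipartite permission graph $H$ together with balances $a_f\in[0,1]$. Write $\Gamma(S)$ for the neighborhood of a set on either side, $a(B)=\sum_{f\in B}a_f$, and $C=\sum_fa_f$. The facility promises total loans of up to $s$, and $\Delta=C-s$ is its excess working capital. Throughout, $N$ is sufficiently large and
\begin{equation}
 \theta_-N\le s\le\theta_+N,\qquad M\ge s+\delta N,
 \label{eq:regime}
\end{equation}
for fixed $0<\theta_-\le\theta_+<1$ and $\delta>0$. This is the regime of~\cite{CST} without its upper bound on $M$. Put $\eta=\min\{\theta_-,1-\theta_+\}\le1/2$. Constants may depend on $\theta_\pm$ and $\delta$; any other dependence is stated. Logarithms are natural unless marked.

\subsection{The loss after $h$ rounds of reuse}
Under the inheritance rule of~\cite[Section~5]{CST}, an attacker holding a receipt from account $f$ may borrow as any type adjacent to $f$. We allow $h$ such rounds before intervention. A failure at type $i$ then drains the accounts within distance $2h+1$ of $i$, so full protection takes junior capital
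\[
 K_h=\max_i\ a\bigl(\{f:\operatorname{dist}_H(i,f)\le2h+1\}\bigr).
\]
The \emph{overhead} of a design is $\Delta+K_h$. If the marginal prices of both kinds of capital lie between positive constants~\cite[Assumption~1]{CST}, the extra funding cost is within constant factors of the overhead.

\subsection{Batch and revolving service}
A demand is a vector $x\in[0,1]^N$ with total at most $s$. An allocation for $x$ is a nonnegative matrix $z$ supported on $H$, with row sums $x_i$ and column sums at most $a_f$. A design gives \emph{batch service} if every demand has an allocation. By max-flow/min-cut~\cite[Claim~1]{CST}, this is equivalent to
\begin{equation}
 a(\Gamma(U))\ge\min\{|U|,s\}\qquad\text{for every set $U$ of types.}
 \label{eq:hall}
\end{equation}

A revolving facility starts at $z=0$ and meets a sequence of events, chosen with knowledge of its state. A \emph{draw} raises one $x_i$, keeping $x$ a demand. A \emph{repayment} lowers any entries of $z$ that the borrowers choose. After each event the facility replaces the current $z$ by an allocation $z'$ for the new demand. In doing so it \emph{refinances} $\sum_{i,f}(z_{if}-z'_{if})_+$.

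A design gives \emph{revolving service at rate $\rho$} if some online policy serves every finite sequence while refinancing at most $\rho$ times the total drawn, plus an amount independent of the sequence. Revolving service implies batch service. Let $\Ebat$ and $E_h^\rho$ be the infima of the overhead under the two promises.

\section{The service--exposure frontier at depth $h$}
\label{sec:frontier}
We describe a working-capital budget by a ratio $R$, requiring $\Delta\le N/R$. Put $\Lambda=\log R$ if $\theta_+<1/2$, and $\Lambda=1$ otherwise.

\begin{prop}[Every round of reuse multiplies exposure]
\label{prop:lower}
There are constants $c,R_0>0$ such that, for all $h\ge0$ and $R\ge R_0$, every design with batch service and $\Delta\le N/R$ satisfies
\[
 K_h\ge c\min\Bigl\{N,\ \Bigl(\log R+\frac{NR}M\Bigr)(cR\Lambda)^h\Bigr\}.
\]
\end{prop}

Condition~\eqref{eq:hall} does not force any particular small ball to grow. It does constrain large sets. We therefore begin with many balls that together cover a large set, and show that far fewer are needed each time the radius increases.

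\begin{pclaim}[Thinning a cover]
\label{cl:cover}
Let the sides $X,Y$ of a finite bipartite graph each carry a probability measure. Suppose every subset of $X$ of measure at least $\alpha>0$ has a neighborhood of measure at least $1-\beta$. Let $k$ subsets of $X$ cover measure at least $\sigma$, where $\alpha\le(1-\gamma)\sigma$ and $\gamma>0$.
\begin{enumerate}
\item[(a)] Some $O(1+\alpha k)$ of them have neighborhoods covering measure at least $1-\beta$.
\item[(b)] If $0<\beta\le1/16$, some $O(1+\alpha k/\log(1/\beta))$ of them have neighborhoods covering measure at least $1/2$.
\end{enumerate}
The implied constants depend only on $\gamma$ and $\sigma$.
\end{pclaim}
\begin{proof}
Make the sets disjoint, and regard each vertex as an interval whose length is its measure. Cut each set into pieces of length $w=\gamma\sigma/(4k)$ and discard the remainder. This leaves $p\ge(1-\gamma/4)\sigma/w$ pieces, each inside one original set. Put $v=\lceil\alpha/w\rceil=O(1+\alpha k)$. Then
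\[
 v\le(1-3\gamma/4)\sigma/w\le(1-\gamma/2)p.
\]
The vertices meeting any $v$ pieces have measure at least $\alpha$, so they reach measure at least $1-\beta$. This proves (a).

For (b), choose $v$ distinct pieces uniformly. If $y\in Y$ is adjacent to $g\le\gamma p/4$ pieces, it is missed with probability
\[
 \prod_{t=0}^{g-1}\Bigl(1-\frac v{p-t}\Bigr)
 \ge\exp\Bigl(-\frac{gv}{p-g-v}\Bigr)
 \ge\exp\Bigl(-\frac{4gv}{\gamma p}\Bigr),
\]
using $1-r\ge e^{-r/(1-r)}$. The miss probability averages at most $\beta$ over $Y$. By Markov's inequality it is at most $4\beta\le\sqrt\beta$ on a set of measure at least $3/4$. Each vertex of that set is therefore adjacent to a fraction of the pieces that is at least
\[
 \pi=\frac\gamma4\min\Bigl\{1,\frac{\log(1/\beta)}{2v}\Bigr\}.
\]
Now draw $\lceil2/\pi\rceil$ pieces independently. They reach expected measure at least $\frac34(1-e^{-2})>\frac12$. Fix an outcome attaining this, and take the original sets containing its pieces.
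\qed\end{proof}

\begin{proof}[of Proposition~\ref{prop:lower}]
Measure types uniformly and accounts by $a_f/C$. Put $\varepsilon=1/(\theta_-R)\ge\Delta/C$. For large $R_0$ we have $C\le N$, $\varepsilon\le\eta/8$, and $\log(1/\varepsilon)\ge\frac12\log R$. By~\eqref{eq:hall}, types of measure at least $\theta_+$ reach at least $1-\varepsilon$ of the capital. Hence accounts of measure at least $2\varepsilon$ reach at least $1-\theta_+$ of the types. Each of the next two steps keeps a subfamily of the centers and raises the radius by one.

\proofstep{From accounts to types.}
Suppose $k$ balls cover a fraction $\eta$ of the capital. Claim~\ref{cl:cover}(a), with $\alpha=2\varepsilon$, $\sigma=\eta$, and $\gamma=1/2$, gives $O(1+k/R)$ balls covering $1-\theta_+$ of the types.

\proofstep{From types to accounts.}
Suppose $k$ balls cover $1-\theta_+$ of the types. By~\eqref{eq:hall}, the enlarged balls cover capital at least $\eta N\ge\eta C$. If $\theta_+<1/2$, use Claim~\ref{cl:cover}(b) instead, with $\alpha=\theta_+$, $\beta=\varepsilon$, $\sigma=1/2$, and $\gamma=1-2\theta_+$. In both cases $O(1+k/\Lambda)$ balls cover a fraction $\eta$ of the capital.

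The two steps together replace $k$ by at most $A(1+k/(R\Lambda))$ for a constant $A$. Take $R_0\ge2A$ and put $\lambda=A/(R\Lambda)\le1/2$. After $h$ repetitions, at most $2A+k\lambda^h$ balls remain.

\proofstep{Centers at types.}
Apply Claim~\ref{cl:cover}(b) to the $N$ single types, with $\alpha=\theta_+$, $\beta=\varepsilon$, $\sigma=1$, and $\gamma=1-\theta_+$. This needs only $\theta_+<1$. It gives $O(1+N/\log R)$ balls of radius one covering half the capital. After $h$ repetitions, $O(1+N\lambda^h/\log R)$ balls of radius $2h+1$ cover capital $\eta C$. Each holds at most $K_h$, so
\[
 K_h=\Omega\bigl(\min\{N,\lambda^{-h}\log R\}\bigr).
\]

\proofstep{Centers at accounts.}
Let $t_f$ count the types within distance $2h+1$ of $f$. Double counting gives $\sum_fa_ft_f\le NK_h$. The accounts with $t_f\le2NK_h/C$ thus hold at least half the capital. Start with these at most $M$ centers, make $h$ repetitions, and take one more step to the types. Then $O(1+M\lambda^h/R)$ balls of radius $2h+1$ cover $\eta N$ types. Each contains at most $2NK_h/C$ types, so
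\[
 K_h=\Omega\bigl(\min\{N,\lambda^{-h}NR/M\}\bigr).
\]
The two bounds give the proposition.
\qed\end{proof}

\subsection{A design with unequal degrees}
\label{sec:design}
The lower bound charges $R$ in one direction and at most $\log R$ in the other. A graph with those two degrees suffices.

\begin{prop}[Batch service with slowly growing balls]
\label{prop:upper}
There are constants $A_1,R_0$ such that, for every $R\ge R_0$, some design gives batch service with $\Delta\le N/R$ and, for all $h\ge0$,
\[
 K_h\le A_1\Bigl(\log R+\frac{NR}M\Bigr)(A_1R\log R)^h.
\]
\end{prop}

We use three standard properties of random graphs, proved in Appendix~\ref{app:graph}. For a function $y$ on types, let $\bar y$ be its mean and $y[f]$ its average over the edges at account $f$.

\begin{pclaim}[The underlying graph]
\label{cl:graph}
Let $0<\xi<1$, $A=20/\xi^2$, and $0<\beta\le1/16$. Let positive integers satisfy $nD=md$, $D\ge d\ge A\log(1/\beta)$, and $D\ge A/\beta$. Some bipartite multigraph with $n$ types of degree $D$ and $m$ accounts of degree $d$ has the following properties.
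\begin{enumerate}
\item[(G1)] $|\Gamma(U)|\ge\frac34D|U|$ for each set $U$ of at most $e^{-8}n/d$ types.
\item[(G2)] For each $y\in[0,1]^n$, fewer than $\beta m$ accounts have $y[f]>\bar y+\xi$, and fewer than $\beta m$ have $y[f]<\bar y-\xi$.
\item[(G3)] If also $d\ge A\beta^{-1}\log(1/\beta)$, each set of at least $\beta n$ types misses fewer than $\beta m$ accounts.
\end{enumerate}
\end{pclaim}

\begin{proof}[of Proposition~\ref{prop:upper}]
Fix positive constants $\xi\le e^{-10}\theta_-/8$ and $b\le1/20$, and then take $R_0$ large. Put $\beta=b/R$ and $A=20/\xi^2$. We analyze two choices of degrees together, since Section~\ref{sec:revolving} needs both:
\begin{align*}
 \text{lopsided:}\quad&d=\lceil A\log(1/\beta)\rceil=\Theta(\log R),
 \quad D=d\lceil A/(\beta d)\rceil=\Theta(R);\\
 \text{balanced:}\quad&d=D=\lceil A\beta^{-1}\log(1/\beta)\rceil=\Theta(R\log R).
\end{align*}

\proofstep{Step 1: fit the graph to the facility.}
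Set $C=s+N/R\le N$ and $\delta'=\delta/(2+2\delta)$. For $R\ge2/\delta$, \eqref{eq:regime} gives $C\le(1-\delta')M$. Put
\[
 n=\min\{N,\lfloor\delta'Md/D\rfloor\},\qquad m=nD/d\le\delta'M.
\]
If $n<e^9d$, then $d+ND/M=\Omega(N)$. In that case use complete access with capital $s$. It serves every sequence without refinancing and satisfies~\eqref{eq:exposure} below. From now on, assume $n\ge e^9d$.

Take the graph of Claim~\ref{cl:graph}. Divide the actual types into $n$ groups of size at most $w=\lceil N/n\rceil$, and give each group the permissions of one graph type. Fund each graph account with $C/m$, split among $\lceil C/m\rceil$ actual accounts with identical permissions. This uses at most $C+m\le M$ accounts. The others receive no funds or permissions.

Every graph account within distance $2h+1$ of a given type ends one of $D(dD)^h$ walks of length exactly $2h+1$. Since $DC/m=dC/n$,
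\begin{equation}
 K_h=O\bigl((d+ND/M)(dD)^h\bigr),
 \label{eq:exposure}
\end{equation}
with a constant independent of $h$. The lopsided degrees give the stated bound.

\proofstep{Step 2: verify service.}
Members of a group are interchangeable, as are copies of an account. It therefore suffices, for batch or revolving service, to serve the graph itself. Measure money in units of $w$, so that each graph type requests at most one. We keep the names $s,C,\Delta$ for the rescaled amounts. As $N\le wn\le2N$,
\begin{equation}
 \nu:=\frac Cn\in\Bigl[\frac{\theta_-}2,1\Bigr],\qquad
 a_f=\frac{\nu d}D,\qquad
 \Delta\le\frac nR,\qquad
 \beta C\le\beta n\le2b\Delta\le\frac\Delta{10}.
 \label{eq:scaled}
\end{equation}

Put $n_0=\lfloor e^{-8}n/d\rfloor\ge e^{-9}n/d$. If $|U|\le n_0$, (G1) gives $a(\Gamma(U))\ge\frac34\nu d|U|\ge4|U|$. If $n_0<|U|\le\xi n$, a subset of size $n_0$ already reaches $e^{-10}\nu n\ge4|U|$. If $|U|>\xi n$, apply (G2) to the indicator of $U$: fewer than $\beta m$ accounts are missed. Thus
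\begin{equation}
 a(\Gamma(U))\ge\min\{4|U|,\ C-\Delta/10\}\qquad\text{for every }U,
 \label{eq:expand}
\end{equation}
which implies~\eqref{eq:hall}.
\qed\end{proof}

\section{Revolving service and the refinancing threshold}
\label{sec:revolving}
A batch allocator needs only sets of at least $s$ types to reach nearly all the capital. Repayments extend this requirement to much smaller sets, because they can leave the idle capital wherever the next borrowers cannot reach it.

\subsection{Less than one dollar per dollar lent}
\begin{prop}[The frontier below the threshold]
\label{prop:below}
Fix $0\le\rho<1$. There are constants $c,A_1,R_0>0$, which may depend on $\rho$, with the following properties for all $h\ge0$ and $R\ge R_0$. Every design with revolving service at rate $\rho$ and $\Delta\le N/R$ has
\[
 K_h\ge c\min\{N,(cR\log R)^{2h+1}\}.
\]
Some design with $\Delta\le N/R$ serves every sequence without refinancing and has $K_h\le(A_1R\log R)^{2h+1}$.
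\end{prop}

\begin{pclaim}[Small sets must reach almost everything]
\label{cl:churn}
Suppose a design gives revolving service at rate $\rho<1$ with $\Delta\le N/R$. Put $t=2N/((1-\rho)R)$. There is a set $P$ of at least $\eta N/2$ types such that each $U\subseteq P$ with $|U|\ge2t/\eta$ misses capital at most $2t$.
\end{pclaim}
\begin{proof}
Suppose not, and draw until total demand is $s$. Exactly $\Delta\le t/2$ is now idle. Let $P=\{i:x_i\le1-\eta/2\}$. From
\[
 \eta N\le\sum_i(1-x_i)\le|P|+\eta N/2
\]
we get $|P|\ge\eta N/2$. Some $U\subseteq P$ with $|U|\ge2t/\eta$ therefore misses an account set $B$ with $a(B)>2t$.

At least $t$ is on loan from $B$. Repay $t$ there in one event, and then let the types in $U$ draw a total of $t$. After the repayment the loans from $B$ total at most $a(B)-t$. After the draws they total at least $a(B)-\Delta$. Only types outside $U$ can use $B$, and they drew nothing. The facility has thus refinanced at least $t-\Delta\ge(1+\rho)t/2$. Total demand is again $s$, so this can be repeated indefinitely, contradicting rate $\rho$.
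\qed\end{proof}

The policy in the next claim is a divisible version of the critical-set argument of Feldman, Friedman, and Pippenger~\cite{FFP}; Haxell~\cite{Haxell} uses a similar pair of expansion conditions.

\begin{pclaim}[Lending without refinancing]
\label{cl:stable}
The balanced design serves every sequence without refinancing.
\end{pclaim}
\begin{proof}
Work in the units of~\eqref{eq:scaled}. Let $q=\lceil\beta n\rceil$. Since $n\ge d\ge1/\beta$, we have $2q\le4\beta n\le2\Delta/5$. Define the submodular function
\[
 \psi(U)=\bigl(\text{idle capital in }\Gamma(U)\bigr)-\sum_{i\in U}(1-x_i).
\]
We maintain $\psi(U)\ge0$ for all $|U|\le2q$. This holds initially by~\eqref{eq:expand}. A repayment by $i$ leaves $\psi(U)$ unchanged if $i\in U$ and cannot lower it otherwise.

Call $U$ \emph{tight} if $|U|\le2q$ and $\psi(U)=0$. At least $\Delta$ is always idle. By (G3), any $q$ types reach idle capital at least $\Delta-\beta C>2q$, so tight sets have fewer than $q$ members. Submodularity and the invariant then show that the union of two tight sets is tight.

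When $i$ draws, lend as much of the request as the invariant allows. The maximum exists by compactness. Suppose part remains unfunded, so that $x_i<1$ in the resulting state. Let $T$ be the union of the tight sets not containing $i$. It is tight, so $|T|<q$ and $\psi(T\cup\{i\})\ge0=\psi(T)$. Hence $\Gamma(i)\setminus\Gamma(T)$ has idle capital at least $1-x_i>0$. Lending a little more from there changes no set containing $i$ and no tight set. This contradicts maximality.
\qed\end{proof}

\begin{proof}[of Proposition~\ref{prop:below}]
Claim~\ref{cl:stable} and~\eqref{eq:exposure} give the upper bound, since $M=\Omega(N)$.

For the lower bound, keep only the types in the set $P$ of Claim~\ref{cl:churn}. This cannot enlarge a ball. Measure $P$ uniformly and accounts by $a_f/C$, and put $\varepsilon=4t/(\eta^2N)=\Theta(1/R)$. Types of measure at least $\varepsilon$ miss at most $\varepsilon/2$ of the capital. Consequently, accounts of measure at least $\varepsilon$ miss less than $\varepsilon$ of $P$.

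For large $R_0$, Claim~\ref{cl:cover}(b) now applies in both directions, with $\alpha=\beta=\varepsilon$ and $\sigma=\gamma=1/2$. Each unit of radius replaces $k$ by at most $A(1+k/(R\log R))$ for a constant $A$. Starting from the single types, we obtain
\[
 O\bigl(1+N(A/(R\log R))^{2h+1}\bigr)
\]
balls of radius $2h+1$ that cover half the capital. Each holds at most $K_h$.
\qed\end{proof}

Appendix~\ref{app:whole} shows that, without refinancing, the exponent is the same when borrowers must repay whole loans and cannot select accounts.

\subsection{More than one dollar per dollar lent}
\begin{prop}[The batch design can be run online]
\label{prop:above}
Fix $\rho>1$ and $\kappa>0$. With constants that also depend on $\rho$ and $\kappa$, the design of Proposition~\ref{prop:upper} gives revolving service at rate $\rho$ whenever $R\ge\max\{R_0,N^\kappa\}$.
\end{prop}

Expansion alone funds a draw by a chain of $O(\log N)$ moves. To use about one move, we keep each account shared among many types, so that one of them can usually leave directly for an open account. A potential limits the cost of preserving this spread. The types for which the method fails are few enough to be served by long chains.

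Use the lopsided design in the units of~\eqref{eq:scaled}. Put $\zeta=\min\{\rho-1,1\}/8$, and require in addition that
\[
 \xi\le\zeta\theta_-/200,\qquad b\le\zeta\kappa/1000.
\]
Take $R_0$ large after these choices. Choose $\tau>0$ such that $a_f/\tau$ is an integer and $nD\tau\le\Delta/4$. Then $D\tau\le1/(4R)\le\zeta$.

\paragraph{Lots and epochs.}
The policy reserves capital in \emph{lots} of size $\tau$. A lot belongs to one type, sits on one of its edges, and contains at most $\tau$ of principal. Moving it refinances at most $\tau$. Repayments remove principal but leave the lots in place. A draw first fills the type's existing lots, and then inserts and fills new ones as needed, one at a time.

An \emph{epoch} consists of $\lfloor\Delta/(4\tau)\rfloor$ insertions, whose volume lies in $[\Delta/8,\Delta/4]$. Just before the next insertion, the policy repacks the principal within each edge and discards empty lots. This refinances nothing and leaves at most one partial lot per edge. Total reservations are therefore always at most
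\begin{equation}
 s+nD\tau+\Delta/4\le C-\Delta/2.
 \label{eq:reserved}
\end{equation}
A type inserts a lot only when all its lots are full, so it never reserves more than $1+\tau\le2$. In one epoch, its inserted volume is at most $2$, and at most $\tau$ more than it draws.

\paragraph{Inserting a lot.}
The \emph{height} $u_e$ of an edge is $D$ times the amount reserved on it. An edge is \emph{light} if $u_e\le4$ and \emph{heavy} if $u_e\ge6$. A type's heights sum to at most $2D$, so at least half its edges are light. An account is \emph{full} if its whole balance is reserved, and \emph{open} otherwise. Its heights average at most $\nu$, with equality when it is full.

Every type begins an epoch \emph{unfrozen}. With a lot of type $i$ in hand, apply the first available rule.
\begin{enumerate}
\item \emph{Place.} If $i$ has a light edge to an open account, put the lot there and stop.
\item \emph{Shift.} Suppose $i$ has a light edge to $f$, and some type $j$ has edges $e$ to $f$ and $e'$ to an open account, with $u_e>0$ and $u_{e'}\le u_e+\zeta$. Move a lot from $e$ to $e'$, put the lot in hand on the light edge, and stop.
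\item \emph{Evict.} Suppose $i$ has a light edge to $f$, and an unfrozen type has a heavy edge to $f$. Remove a lot from the heavy edge, put the lot in hand on the light edge, and continue with the removed lot.
\item \emph{Freeze.} Freeze $i$ for the rest of the epoch. Place the lot by a shortest chain of displacements ending at an open account, and stop.
\end{enumerate}

The last rule moves at most $\ell=\log_2n$ other lots. To see this, let $U_0=\{i\}$, and form $U_{k+1}$ by adding to $U_k$ the owners of all lots in $\Gamma(U_k)$. If all those accounts are full, then~\eqref{eq:reserved} and~\eqref{eq:expand} give $a(\Gamma(U_k))\ge4|U_k|$. Each owner reserves at most $2$, so $|U_{k+1}|\ge2|U_k|$. Some $\Gamma(U_k)$ with $k\le\ell$ therefore contains an open account.

\begin{pclaim}[Few types freeze]
\label{cl:frozen}
At most $4\beta n/d$ types freeze during any initial segment of an epoch.
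\end{pclaim}
\begin{proof}
For each type $j$, define
\[
 y_j=\min\bigl(\{7\}\cup\{u_e:e\text{ joins $j$ to an open account}\}\bigr).
\]
The rules remove lots only from full accounts, and refill those accounts at once. Within an epoch the set of open accounts can only shrink, and heights at open accounts can only rise. Thus $y$ never decreases. Let $y^*$ be its value at the end of the segment.

At that time, \eqref{eq:reserved} and~\eqref{eq:scaled} show that more than $\beta m$ accounts are open. Each open $f$ has $y^*[f]\le\nu$. The lower-tail part of (G2), applied to $y^*/7$, shows that the mean of $y^*$ is at most $\nu+7\xi$. The upper-tail part then shows that
\[
 B=\{f:y^*[f]>\nu+14\xi\}
\]
has fewer than $\beta m$ members.

Consider the moment when $i$ first freezes, and a light edge from $i$ to $f$. Since Place fails, $f$ is full. If $f$ has a heavy edge, that edge belongs to a type frozen earlier, since Evict fails. Otherwise all heights at $f$ are below $6$, so at least $\nu d/6$ of them are positive. Since Shift fails, $y_j\ge u_e+\zeta$ for each such edge $e=(j,f)$. Hence
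\[
 y^*[f]\ge y[f]\ge\nu+\zeta\nu/6>\nu+14\xi,
\]
and $f\in B$.

At least half the edges of a newly frozen type thus lead to $B$ or to neighbors of earlier frozen types. The first $k$ frozen types reach at most $\beta m+kD/2$ accounts. For $k\le n_0$, (G1) gives $k\le4\beta m/D=4\beta n/d$. For large $R_0$ this is less than $n_0$, so the count never reaches $n_0$ and the bound holds throughout.
\qed\end{proof}

\begin{proof}[of Proposition~\ref{prop:above}]
Let $\varphi(u)=\min\{1,(u-5)_+\}$. Give the $k$th lot on an edge weight $\tau\varphi(kD\tau)$, and let $\Phi$ be the total weight. It starts at zero, stays nonnegative, and does not rise when lots are discarded. A lot added to a light edge has weight zero. Therefore Place leaves $\Phi$ unchanged, Shift raises it by at most $(\zeta+D\tau)\tau\le2\zeta\tau$, Evict lowers it by $\tau$, and Freeze raises it by at most $(\ell+1)\tau$. In particular, every insertion terminates.

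Let $I$ be the total inserted volume, and let $Z$ be $\tau$ times the number of uses of Freeze. Shifts move at most $I$, and chains move at most $\ell Z$. By the potential, evictions move at most $2\zeta I+(\ell+1)Z$. Total refinancing is at most
\begin{equation}
 (1+2\zeta)I+(2\ell+1)Z.
 \label{eq:moves}
\end{equation}

Evict never selects a frozen type. After its first use of Freeze in an epoch, a type can use that rule again only for its own new insertions. It contributes at most $\tau+2\le3$ to $Z$ in that epoch. By Claim~\ref{cl:frozen} and~\eqref{eq:scaled}, the whole epoch contributes at most $24b\Delta/d$. Since $d\ge\log R\ge\kappa\log N$ and $2\ell+1\le5\log N$, its share of the last term in~\eqref{eq:moves} is at most
\[
 120b\Delta/\kappa\le\zeta\Delta/8.
\]

A complete epoch inserts at least $\Delta/8$. Its inserted volume exceeds its draws by at most $n\tau\le\Delta/(4D)$, so for large $R_0$ it is at most $1+\zeta$ times its draws. The final, incomplete epoch adds $O(\Delta)$ to~\eqref{eq:moves}. If $V$ is the total drawn, refinancing is therefore at most
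\[
 (1+3\zeta)(1+\zeta)V+O(\Delta)\le\rho V+O(\Delta).
\]
This is revolving service at rate $\rho$.
\qed\end{proof}

\section{Pricing composability}
\label{sec:price}
Balancing the two kinds of capital gives the main result. Define
\[
 Q=Q_1+Q_2,\qquad
 Q_1=N^{h/(h+1)}\log N,\qquad
 Q_2=N\Bigl(\frac{(\log N)^h}M\Bigr)^{1/(h+2)}.
\]

\begin{theorem}[The optimal cost of $h$ rounds of reuse]
\label{thm:main}
Fix an integer $h\ge0$ and a rate $\rho\ge0$. The following hold as $N\to\infty$, uniformly over $s$ and $M$ satisfying~\eqref{eq:regime}, with constants that may also depend on $h$ and $\rho$.
\begin{enumerate}
\item[(i)] If $\rho<1$, then $E_h^\rho=\Theta\bigl((N\log N)^{(2h+1)/(2h+2)}\bigr)$.
\item[(ii)] If $\rho>1$, and either $\theta_+<1/2$ or $h=0$, then $\Ebat$ and $E_h^\rho$ are both $\Theta(Q)$.
\item[(iii)] If $\rho>1$, then in all cases both are $O(Q)$ and $\Omega(Q/\log N)$.
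\end{enumerate}
\end{theorem}
\begin{proof}
For (i), let $T$ be the stated quantity and $R=N/T$. Then $\log R=\Theta(\log N)$ and $(R\log R)^{2h+1}=\Theta(T)=o(N)$. Proposition~\ref{prop:below} supplies a design with overhead $O(T)$. It also shows that every admissible design has $\Delta>T$ or $K_h=\Omega(T)$.

For the other parts, observe that
\begin{equation}
 \Bigl(\log N+\frac{N^2}{MQ}\Bigr)\Bigl(\frac{N\log N}Q\Bigr)^h
 =Q\Bigl[\Bigl(\frac{Q_1}Q\Bigr)^{h+1}+\Bigl(\frac{Q_2}Q\Bigr)^{h+2}\Bigr]
 =\Theta(Q).
 \label{eq:balance}
\end{equation}
Take $R=N/Q$. For large $N$ it lies between $N^{1/(h+3)}$ and $N$. Propositions~\ref{prop:upper} and~\ref{prop:above} give $\Ebat\le E_h^\rho=O(Q)$. Under the hypotheses of (ii), Proposition~\ref{prop:lower} and~\eqref{eq:balance} show that $\Delta\le Q$ forces $K_h=\Omega(Q)$. For (iii), apply that proposition at $R=N(\log N)/Q$, using only $\Lambda\ge1$. Then $\Delta\le Q/\log N$ forces $K_h=\Omega(Q)$.
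\qed\end{proof}

At $h=0$ and $M=\Theta(N)$, part (ii) recovers the square-root cost of~\cite{CST}. That cost comes from the limit on accounts: it falls to $\Theta(\log N)$ once $M\ge(N/\log N)^2$. With one round of reuse, no number of accounts brings the cost below order $\sqrt N$.

The constants in Propositions~\ref{prop:lower} and~\ref{prop:below} do not depend on $h$. They therefore also locate the depth at which sparse permissions stop improving the order of the cost.

\begin{pclaim}[Linear cost begins at logarithmic depth]
\label{cl:linear}
Let $h$ vary with $N$. For batch service, or revolving service at any rate, the optimal overhead is $o(N)$ if $h=o(\log N)$ and $\Theta(N)$ if $h=\Omega(\log N)$.
\end{pclaim}
\begin{proof}
If $h=o(\log N)$, then $R=N^{1/(8h+4)}$ tends to infinity. The design of Proposition~\ref{prop:below} has $\Delta=o(N)$ and eventually $K_h\le R^{4h+2}=\sqrt N$. If $h\ge\kappa\log N$, use Proposition~\ref{prop:lower} with a constant $R\ge R_0$ such that $cR\ge e^{1/\kappa}$. Every design has $\Delta>N/R$ or $K_h\ge cN$. Complete access has overhead $s$.
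\qed\end{proof}

\subsection{The cost of a spectral certificate}
The construction in~\cite[Claim~3]{CST} starts from a regular $N\times N$ multigraph. Let $W$ be its biadjacency matrix scaled to be doubly stochastic, with second singular value $\sigma$. The certificate gives each account at least $s/N$ and uses $\Delta=\sigma^2(N-s)$.

A row of $(WW^\top)^hW$ is a probability vector supported within distance $2h+1$ of its type. Its squared norm is at most $1/N+\sigma^{4h+2}$. Cauchy--Schwarz bounds its support from below, giving
\[
 K_h\ge\frac{\theta_-}2\min\Bigl\{N,\Bigl(\frac{N-s}\Delta\Bigr)^{2h+1}\Bigr\}.
\]
Every design sized this way has overhead $\Omega(N^{(2h+1)/(2h+2)})$, whatever its degree. At $h=1$ and $M=N$ this is $N^{3/4}$, while the lopsided design costs $O(N^{2/3}(\log N)^{1/3})$.

\section{Related work and conclusion}
The model, the service criterion, and the inheritance rule come from~\cite{CST}. That paper keeps square-root cost when controls hold total claims within a constant multiple of the direct loss. It proves linear cost when a whole component can be drained. Here the number of rounds is the only control, and the permission graph determines the amplification.

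Radhakrishnan and Ta-Shma~\cite{RT} determine the degrees needed on the two sides of a disperser. Our batch bounds at $h=0$ are essentially a weighted form of theirs, and Claim~\ref{cl:cover} uses the same kind of random-subset count. Applying it repeatedly to covers by balls gives the bounds for $h\ge1$. Property (G2) is that of an averaging sampler~\cite{Zuckerman}. Expanders also underlie sparse process flexibility~\cite{CTZ,CZZ}, where Li, Niu, Wei, and Xu recently found sharp degree thresholds for random demand~\cite{LNWX}. Those designs economize on edges, whereas our cost is the capital in a ball.

Claim~\ref{cl:stable} adapts wide-sense nonblocking networks~\cite{FFP,Haxell}. Bounding a growing set of troubled vertices by expansion, as at the end of Claim~\ref{cl:frozen}, is familiar from routing~\cite{Aggarwal}. Shortest displacement chains are used in $d$-ary cuckoo hashing~\cite{FPSS}. For indivisible keys with $O(\log\varepsilon^{-1})$ candidate slots at load $1-\varepsilon$, Krapivin and Kuszmaul prove that updates need $\Omega(\log\varepsilon^{-1}/\log\log\varepsilon^{-1})$ expected moves~\cite{KK}. Our policy approaches one move by dividing each loan among many small accounts. Appendix~\ref{app:whole} borrows the insertion--deletion idea of the lower bounds for tiny pointers~\cite{Tiny}.

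Cabrales, Gottardi, and Vega-Redondo weigh risk sharing against contagion under random shocks~\cite{CGV}. Wang, Qi, Yu, and Chen limit rehypothecation depth through transfer counters and bound the resulting leverage~\cite{WQYC}. We price a depth limit against a worst-case failure while holding lending service fixed.

Two gaps remain in the cost law: the rate $\rho=1$ itself, and the logarithmic factor in Theorem~\ref{thm:main}(iii). We give no explicit graphs, and we do not claim that the policy of Claim~\ref{cl:stable} is efficient. The constants are large, so the results describe scaling and are not estimates for a deployed market. Within the model, the account count, the reuse depth, and the right to refinance determine the exponent of the capital cost. Once receipts can be reused, the right to move slightly more than a dollar per dollar lent saves a polynomial factor.

\appendix
\section{The random permission graph}
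\label{app:graph}
\begin{proof}[of Claim~\ref{cl:graph}]
Match the $nD$ type half-edges to the $md$ account half-edges uniformly at random. We show that each property fails with probability below $1/4$.

\proofstep{Property (G1).}
Let $1\le u\le e^{-8}n/d$, and put $r=du/n=Du/m\le e^{-8}$ and $v=\lfloor3Du/4\rfloor$. A failure at size $u$ sends all edges of some $u$ types into some $v$ accounts. Its probability is at most
\[
 \binom nu\binom mv\Bigl(\frac vm\Bigr)^{Du}
 \le\Bigl(\frac{ed}r\Bigr)^ue^{Du}r^{Du/4}
 \le\bigl(De^{9-D}\bigr)^u.
\]
Since $D\ge20$, the sum over $u$ is below $1/4$.

\proofstep{Property (G2).}
Put $v=\lceil\beta m\rceil$, and fix $v$ accounts and $y\in\{0,1\}^n$. Their $dv$ edges sample the type half-edges without replacement. Hoeffding's inequality~\cite{Hoeffding} says that the mean of $k$ such samples from $[0,1]$ exceeds the population mean by $\xi$ with probability at most $e^{-2\xi^2k}$.

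We have $dv\ge\beta Dn\ge An$ and $dv\ge Av\log(1/\beta)$. The number of choices is therefore at most
\[
 2^n(e/\beta)^v\le2^n\beta^{-2v}\le e^{3dv/A}\le e^{\xi^2dv}.
\]
The total failure probability is at most $e^{-\xi^2dv}\le e^{-20}$. The deviation is linear in $y$, so the conclusion extends to $[0,1]^n$. Replacing $y$ by $1-y$ gives the lower tail.

\proofstep{Property (G3).}
Put $u=\lceil\beta n\rceil$ and $v=\lceil\beta m\rceil$. Given sets of $u$ types and $v$ accounts have no edge between them with probability at most $e^{-udv/n}$. Here $udv/n$ is at least both $\beta dv$ and $\beta Du$, hence at least $\frac A2(u+v)\log(1/\beta)$. There are at most $\beta^{-2(u+v)}$ pairs, so the failure probability is at most $\beta^{8(u+v)}<1/4$.
\qed\end{proof}

\section{Loans that are repaid whole}
\label{app:whole}
Claim~\ref{cl:churn} lets borrowers choose the accounts they repay. Without refinancing, removing that choice changes the cost by at most a logarithmic factor.

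\begin{pclaim}[The exponent under whole-loan repayment]
Suppose a design gives batch service and also serves, without refinancing, every admissible sequence of unit loans that are repaid only in full. If $\Delta\le N/R$ and $R_0\le R\le N$, then
\[
 K_h\ge c\min\{N,(cR)^{2h+1}\},
\]
for suitable constants $c,R_0>0$. For fixed $h$, its overhead is $\Omega(N^{(2h+1)/(2h+2)})$.
\end{pclaim}
\begin{proof}
We strengthen the step from types to accounts in Proposition~\ref{prop:lower}. Suppose $k$ balls cover at least $\eta N$ types. Make their type sets disjoint and cut them into blocks of $w=\lceil\eta N/(16k)\rceil$ types, discarding at most $\eta N/16$ types. Keep $2p$ blocks, where $p=\lfloor\eta N/(4w)\rfloor$. For large $N$, we have $\eta N/8\le pw\le\eta N/4$. Call an account \emph{popular} if it is adjacent to at least
\[
 g=\frac{pw}{2(\Delta+1+w)}
\]
of these blocks.

Open $\lfloor s\rfloor$ loans at types outside the blocks. Then repeat the following $p$ times. Repay $w$ of the original loans, so that at most $\Delta+1+w$ is idle. At least $p$ blocks are unused. By averaging, one of them reaches at most $g(\Delta+1+w)/p=w/2$ idle capital in unpopular accounts. Let each type in that block borrow one unit. At least $w/2$ must come from popular accounts.

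The new loans are neither repaid nor moved, so popular accounts hold at least $pw/2\ge\eta N/16$. A sample of $\lceil2p/g\rceil$ independent blocks reaches each popular account with probability above $1/2$. Moreover,
\[
 \lceil2p/g\rceil=O\bigl(1+(\Delta+1)/w\bigr)=O(1+k/R).
\]
Thus $O(1+k/R)$ enlarged balls cover a fraction $\eta/32$ of the capital.

The step from accounts to types still applies, with $\sigma=\eta/32$. Every unit of radius now replaces $k$ by $O(1+k/R)$. Starting from the $N$ single types and taking $2h+1$ steps proves the bound on $K_h$. Setting $R=N^{1/(2h+2)}$ gives the bound on overhead.
\qed\end{proof}

\end{document}
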